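\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}

\floatstyle{ruled}
\newfloat{policy}{tb}{lop}
\floatname{policy}{Policy}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\clip}{clip}

\title{Nearest Neighbor Q-learning:\\ The Optimal Dependence on Accuracy and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the optimal Q-function of a discounted Markov Decision Process (MDP) from one sample path, when the state space is $d$-dimensional and the rewards and dynamics are unknown and Lipschitz. Let $\beta=1/(1-\gamma)$. Shah and Xie showed that $\Ot(L\beta^7/\eps^3)$ steps of a path with covering time $L$ give accuracy $\eps$. With the same assumptions and memory, we give an online algorithm that needs $\Ot(L\beta^2(1+H/\eps^2))$ steps, where $H\le\beta$ bounds the span of the optimal value function. We prove that the term $L\beta^2H/\eps^2$ is necessary. When the sampling policy mixes, our bound is $\Ot((\beta/\eps)^{d+2})$, a factor $\beta$ below the best previous online bound. In that setting we also determine the minimax error after $T$ steps, up to constants independent of $T$ and $\gamma$. It is
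\[
\Big(\frac{\log T}{T}\Big)^{\frac1{d+2}}\Big(1+\frac{\beta}{\log T}\Big).
\]
\end{abstract}

\section{Introduction}

Many control problems are described by an MDP whose state is continuous and whose dynamics can only be observed along one trajectory. No state is seen twice in such a problem, so a learner has to share information between nearby states. Nearest neighbor methods do this without a parametric model. The basic question is how long the trajectory must be, as a function of the accuracy $\eps$ and the effective horizon $\beta=1/(1-\gamma)$.

Shah and Xie~\cite{SX} gave a finite-sample answer for their Nearest Neighbor Q-Learning (NNQL) algorithm. It needs $\Ot(L\beta^7/\eps^3)$ steps under any sampling policy with covering time $L$, and $\Ot(\beta^{d+7}/\eps^{d+3})$ steps under the random policy in a uniformly ergodic MDP. Their lower bound has order $\eps^{-(d+2)}\log(1/\eps)$ and does not grow with $\beta$. For a stationary sampling policy that mixes, Zhao and Lai~\cite{ZL} obtained $\Ot(\beta^{d+3}/\eps^{d+2})$ online and $\Ot(\beta^{d+2}/\eps^{d+2})$ in batch. Both of their methods store past samples. These results do not identify the best bound for general sample paths, nor the cost of a long horizon.

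\medskip
\noindent{\bf Summary of results.} We address both questions with upper and lower bounds.
\begin{itemize}
\item \textbf{Arbitrary sample path:} Under the assumptions of~\cite{SX}, an online algorithm that stores no samples needs $\Ot(L\beta^2(1+H/\eps^2))$ steps (Theorem~\ref{thm:main}). Here $H$ bounds the span of the optimal value function. The choice $H=\beta$ is always valid, and replaces $\beta^7/\eps^3$ by $\beta^3/\eps^2+\beta^2$ on the very same grid. The leading term is optimal up to a logarithm (Theorem~\ref{thm:lowercover}).
\item \textbf{Mixing sample path:} The same algorithm needs $\Ot((\beta/\eps)^{d+2})$ steps (Corollary~\ref{cor:mix}). This closes the gap between the online and batch bounds of~\cite{ZL}.
\item \textbf{Exact minimax rate:} For a mixing sample path and small $\eps$, the optimal sample size is of order
\begin{equation}\label{eq:exact}
\frac{\log(1/\eps)}{\eps^{d+2}}+\frac{(\beta/\eps)^{d+2}}{\log^{d+1}(\beta/\eps)},
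\end{equation}
uniformly in $\gamma$ (Theorems~\ref{thm:sharp} and~\ref{thm:lower}). Only the sampling policy has to mix, and the transition densities may be unbounded. The estimator that attains~\eqref{eq:exact} is a batch method.
\end{itemize}
Table~\ref{tab} lists the bounds. Appendix~\ref{sec:related} discusses earlier work and the ideas we take from it.

\begin{table}[t]
\caption{Sample sizes for sup-norm accuracy $\eps$, for small $\eps$ and rewards in $[0,1]$.}
\label{tab}
\centering\small
\begin{tabular}{lllcl}
\toprule
Work & Sample path & Type & Stores samples & Sample size\\
\midrule
\cite{SX} & covering time $L$ & online & No & $\Ot(L\beta^7/\eps^3)$\\
Theorem~\ref{thm:main} & covering time $L$ & online & No & $\Ot(L\beta^2H/\eps^2)$, $H\le\beta$\\
Theorem~\ref{thm:lowercover} & covering time $L$ & lower bound & & $\Omega(L\beta^2H/\eps^2)$\\
\midrule
\cite{SX} & mixing & online & No & $\Ot(\beta^{d+7}/\eps^{d+3})$\\
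\cite{ZL} & mixing & online & Yes & $\Ot(\beta^{d+3}/\eps^{d+2})$\\
\cite{ZL} & mixing & batch & Yes & $O\big((\beta/\eps)^{d+2}\log^{d+2}(\beta/\eps)\big)$\\
\cite{SX} & mixing & lower bound & & $\Omega(\eps^{-(d+2)}\log(1/\eps))$\\
Corollary~\ref{cor:mix} & mixing & online & No & $\Ot((\beta/\eps)^{d+2})$\\
Theorems~\ref{thm:sharp}, \ref{thm:lower} & mixing & batch, optimal & Yes & order of \eqref{eq:exact}\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}

\noindent{\bf Notation.} For a bounded function $f$, let $\spn(f)=\sup f-\inf f$ be its span. The projection of a number onto an interval $I$ is $\clip_I$, and $\lambda$ is Lebesgue measure.

\medskip
\noindent{\bf Markov Decision Process.} The MDP has a state space $\mX$ with metric $\rho$, an action space $\mA$ and a discount factor $\gamma\in(0,1)$. Given the past, the law of the reward and next state $(R_t,x_{t+1})$ depends only on $(x_t,a_t)$. The reward has mean $r(x_t,a_t)$ and the next state has density $p(\cdot|x_t,a_t)$. We write $Pf(x,a)=\int f(y)p(y|x,a)\lambda(dy)$. The following is Assumption~1 of~\cite{SX}, with rewards scaled to $[0,1]$.

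\begin{assumption}[Regularity]\label{as:reg}
The set $\mX\subset\mathbb{R}^d$ is compact, $\mA$ is finite and $R_t\in[0,1]$. Each $r(\cdot,a)$ is $M_r$-Lipschitz, where $M_r>0$. Moreover $|p(y|x,a)-p(y|x',a)|\le W_p(y)\rho(x,x')$ for a function $W_p$ with $\int W_p\,d\lambda\le M_p$.
\end{assumption}

The Bellman operator $FQ=r+\gamma P\max_aQ(\cdot,a)$ is a $\gamma$-contraction in the sup norm. Its fixed point is the optimal Q-function $Q^*$. Both $Q^*$ and $V^*=\max_aQ^*(\cdot,a)$ take values in $[0,\beta]$. Under Assumption~\ref{as:reg}, every bounded $f$ satisfies
\begin{equation}\label{eq:smooth}
|Pf(x,a)-Pf(x',a)|\le\tfrac12M_p\spn(f)\rho(x,x')\le M_p\nrm{f}\,\rho(x,x').
\end{equation}
So if $\spn(V^*)\le H$, then $Q^*(\cdot,a)$ and $V^*$ are Lipschitz with constant $M_r+\gamma HM_p$.

\section{Variance-Reduced Learning Using Nearest Neighbors}

\subsection{State Space Discretization}

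Fix an $h$-net $\{c_1,\dots,c_{N_h}\}$ of $\mX$, and let $\ball_i$ be the closed ball of radius $h$ around $c_i$. A function on the net is extended to $\mX$ by the nearest neighbor rule, with ties broken by index. We use the same symbol for the function and its extension.

\subsection{Covering Time and Span}

The data are generated by a policy $\pi$, which may be non-stationary and may depend on the history. A pair $(\ball_i,a)$ is visited at time $t$ if $x_t\in\ball_i$ and $a_t=a$. Let $\tau_h(t)$ be the least $s$ such that every pair is visited during $[t,t+s]$.

\begin{assumption}[Covering time]\label{as:cover}
There is an integer $L_h\ge1$ such that, for every initial state and every $t$, the conditional expectation of $\tau_h(t)$ given the history up to $x_t$ is at most $L_h$.
\end{assumption}

For Markov policies this is Assumption~2 of~\cite{SX}. The covering time at one coarse scale already bounds the span of $V^*$, whatever the discount factor. The proof is in Appendix~\ref{sec:span}.

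\begin{lem}\label{lem:span}
Let Assumption~\ref{as:reg} hold, and let Assumption~\ref{as:cover} hold for an $h_0$-net with $M_ph_0\le1/2$. Then $\spn(V^*)\le2(L_{h_0}+1)$.
\end{lem}

\subsection{The Algorithm}

We cut the path into consecutive \emph{rounds}. A round ends as soon as every ball-action pair has been visited in it. For $z=(c_i,a)$, let $R^z$ and $Y^z$ be the reward and next state at the \emph{first} visit to $(\ball_i,a)$ in the round. Using first visits keeps the estimation errors martingales under any sampling policy.

Policy~\ref{alg} runs in epochs, each of which halves an error bound $\eta$. An epoch begins with one accurate Bellman backup. It then performs value iteration, and estimates only the change in the backup from one iterate to the next. These changes are cheap to estimate because the iterates move by at most $\kappa$ per step. This scheme is adapted from the tabular method of Jin, Karmarkar, Sidford and Wang~\cite{JKSW}.

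\begin{policy}[h]
\caption{Variance-Reduced Nearest-Neighbor Q-learning}\label{alg}
\textbf{Input}: sample path, $h$-net, discount factor $\gamma$, accuracy $\eps$, confidence $\delta$, span bound $H$.

Set $S=\lceil\log_2(\beta/\eps)\rceil$, $K=\lceil128\beta\rceil$, $\iota=\log(12SN_h|\mA|/\delta)$, $n_1=\lceil2K\iota\rceil$, $v\equiv0$.

\textbf{for} $\eta=2^S\eps,\ 2^{S-1}\eps,\ \dots,\ 2\eps$ \textbf{do}

\qquad Set $\kappa=\eta/(64\beta)$, $n_0=\lceil2(H+\eta^2)\iota/\kappa^2\rceil$, $v_0=v$.

\qquad Over $n_0$ new rounds, for every $z$: $q_0(z)=$ average of $R^z+\gamma v_0(Y^z)$.

\qquad\textbf{for} $k=0,\dots,K-1$ \textbf{do}

\qquad\qquad For every $i$: $v_{k+1}(c_i)=\clip_{[v_k(c_i)-\kappa,\,v_k(c_i)+\kappa]}\max_aq_k(c_i,a)$.

\qquad\qquad Over $n_1$ new rounds, for every $z$: $q_{k+1}(z)=q_k(z)+$ average of $\gamma(v_{k+1}-v_k)(Y^z)$.

\qquad\textbf{end}; set $v=v_K$.

\textbf{end}; \textbf{return} $\hat Q=q_K$.
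\end{policy}

\section{Main Results}

Our first theorem improves Theorem~1 of~\cite{SX}. It is proved in Appendix~\ref{sec:main}.

\begin{thm}\label{thm:main}
Let $H\in[1,\beta]$ satisfy $\spn(V^*)\le H$. Let $0<\eps\le H/64$, $\delta\in(0,1)$ and
\[
h\le h^*:=\frac{\eps}{4\beta(M_r+\gamma HM_p)}.
\]
Suppose that Assumptions~\ref{as:reg} and~\ref{as:cover} hold. With probability at least $1-\delta$, Policy~\ref{alg} stops within
\[
T=C_0\,L_h\,\beta^2\Big(\frac{H}{\eps^2}+\log\frac{\beta}{\eps}\Big)\log\Big(\frac{N_h|\mA|\log(\beta/\eps)}{\delta}\Big)
\]
steps and returns $\hat Q$ with $\nrm{\hat Q-Q^*}\le\eps$. Here $C_0$ is a universal constant.
\end{thm}

\textbf{Sample complexity:} For $H=\beta$, the bandwidth $h^*$ is exactly that of~\cite{SX}, so the two theorems involve the same covering time. For $\eps\le\sqrt\beta$ the saving is a factor $\beta^4/\eps$, up to logarithms. The condition $\eps\le\beta/64$ excludes little, since a constant estimate has error at most $\beta/2$.

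\textbf{Space and computational complexity:} Only the current iterates and running sums are kept. As for NNQL, the memory and the work per step are $O(N_h|\mA|)$.

\textbf{Choice of $H$:} A smaller $H$ reduces the number of rounds and also permits a coarser net. By Lemma~\ref{lem:span}, one may take $H=\min\{\beta,2L_{h_0}+2\}$.

\subsection{Mixing Sample Paths and Lower Bounds}

\begin{assumption}[Mixing]\label{as:mix}
$\mX=[0,1]^d$ with the sup metric. The sampling policy is stationary, with $\pi(a|x)\ge\pi_0>0$. For some integer $m\ge1$ and some $\varphi>0$, $\Pr_\pi(x_m\in\cdot\,|x_0=x)\ge\varphi\lambda(\cdot)$ for all $x$.
\end{assumption}

Corollary~1 of~\cite{SX} requires this minorization for all policies. As in~\cite{ZL}, we require it only for the sampling policy. The initial distribution is arbitrary. A \emph{class constant} is a positive number that depends only on $d,|\mA|,M_r,M_p,m,\varphi,\pi_0$. In particular it does not depend on $\gamma$.

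\begin{cor}\label{cor:mix}
Under Assumptions~\ref{as:reg} and~\ref{as:mix} there is a class constant $C$ with the following property. For $\eps\le1/64$ and suitable $H$ and $h$, with probability at least $1-\delta$ Policy~\ref{alg} returns an $\eps$-accurate estimate within
$C(\beta/\eps)^{d+2}\log^3\big(\beta/(\eps\delta)\big)$ steps.
\end{cor}

The next two theorems show that both exponents are optimal, and they determine the logarithmic factors in the minimax rate. Put
\[
\psi_T=\Big(\frac{\log T}{T}\Big)^{\frac1{d+2}}.
\]

\begin{thm}\label{thm:sharp}
There are a class constant $C$ and an estimator $\hat Q_T$, which uses $T\ge3$ transitions and knows only $\gamma$ and the class parameters, such that under Assumptions~\ref{as:reg} and~\ref{as:mix}
\[
\Pr\Big[\nrm{\hat Q_T-Q^*}\le C\psi_T\Big(1+\frac{\beta}{\log T}\Big)\Big]\ge1-\frac1T .
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $|\mA|\ge2$. There are class constants $c,T_0$ such that the following holds for all $T\ge T_0$ and $\gamma\in(0,1)$. For every sampling policy, even an adaptive one, and every estimator $\hat Q_T$, some MDP on $[0,1]^d$ with uniform transitions satisfies Assumption~\ref{as:reg} and
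\[
\Pr\Big[\nrm{\hat Q_T-Q^*}\ge c\,\psi_T\Big(1+\frac{\beta}{\log T}\Big)\Big]\ge\frac13 .
\]
\end{thm}

Uniform transitions satisfy the minorization for every policy. So the two theorems give the minimax rate both under Assumption~\ref{as:mix} and in the setting of Corollary~1 of~\cite{SX}. Solving for $T$ gives~\eqref{eq:exact}, for success probability $3/4$ and all $\eps$ below a class constant. Thus estimating $Q^*$ is no harder than Lipschitz regression while $\beta=O(\log T)$, and beyond that point the error grows linearly in $\beta$. The best previous upper bound was $O(\beta T^{-1/(d+2)}\log T)$~\cite{ZL}.

Theorem~\ref{thm:sharp} is proved by building a list of candidates for $Q^*$ and choosing the one whose Bellman residual is closest to a constant. The list can be kept short even when the optimal policy mixes slowly, because the Bellman operator contracts strongly at fine spatial scales. The residual averages over next states. This lets us estimate it to accuracy $\psi_T/\log T$, although the candidates themselves are known only to accuracy $\psi_T$. Only the first of these errors is multiplied by $\beta$.

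Finally, for general sample paths the leading term of Theorem~\ref{thm:main} is necessary. The \emph{regular} $h$-net of $[0,1]^d$ consists of the centers of the grid cubes of side $1/\lceil1/h\rceil$.

\begin{thm}\label{thm:lowercover}
Let $\mX=[0,1]^d$ with the sup metric, $|\mA|=2$, $M_r=3$ and $M_p=8$. There are $c,C>0$, depending only on $d$, with the following property. Let $4\le H\le\beta$, $0<\eps\le H/256$ and $h=h^*$, and let $L\ge CHh^{-d}\log(1/h)$ be an integer. Then there are a stationary policy and two MDPs such that:
\begin{enumerate}
\item both satisfy $\spn(V^*)\le H$ and Assumptions~\ref{as:reg} and~\ref{as:cover}, with $L_h=L$ on the regular net;
\item an estimator that is $\eps$-accurate with probability $3/4$ in both needs $T\ge cL\beta^2H/\eps^2$.
\end{enumerate}
\end{thm}

These four results are proved in Appendices~\ref{sec:cor}--\ref{sec:lowercover}.

\section{Conclusions}

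Under a covering time assumption, an online nearest neighbor method attains the optimal sample size $L\beta^2H/\eps^2$, up to logarithms, when $\eps\le\min\{\sqrt H,H/256\}$. For a mixing sampling policy, the minimax error has order $\psi_T(1+\beta/\log T)$.

Some questions remain. The estimator of Theorem~\ref{thm:sharp} stores the path and searches a set of quasi-polynomial size, and its constants are large. We do not know whether an online method can match its logarithmic factors. We have not optimized the dependence on $|\mA|$ or on the mixing parameters. For $\eps>\sqrt H$, it may be possible to remove the term $L\beta^2$ from Theorem~\ref{thm:main} with the methods of~\cite{CLZ}.

\appendix

\section{Related works}\label{sec:related}

The closest works are~\cite{SX} and~\cite{ZL}. Zhao and Lai obtained the optimal power of $\eps$ on a mixing sample path. They also treat sub-Gaussian rewards and unbounded state spaces, which we do not. More recently, Wang~\cite{Wang} proved convergence of a kernel-based method on one trajectory. Hau{\ss}mann et al.~\cite{HCK} gave minimax exponents for a different problem, policy learning with continuous actions.

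For finite MDPs with a generative model, the optimal number of samples per state-action pair is $\beta^3/\eps^2$ up to logarithms~\cite{AMK}. Variance reduction attains it with small memory~\cite{SWWYY,Wai,JKSW}, now at every accuracy~\cite{CLZ}, and it extends to mixing trajectories~\cite{LWCGC}. Bounds in terms of the span appear in~\cite{ZC,WBG,CLZ}. Policy~\ref{alg} takes its truncated recursive updates from~\cite{JKSW}. Inequality~\eqref{eq:var} below is a pointwise form of the total variance argument of~\cite{AMK,ZC}, and a similar quadratic correction is used in~\cite{CLZ}. Theorem~\ref{thm:main} adds control of the nearest neighbor bias along an arbitrary path. Lemma~\ref{lem:span} adapts the bound of the span by the diameter~\cite{JOA}, and Theorem~\ref{thm:lowercover} uses a slowly switching chain in the spirit of~\cite{AMK,JOA}.

The maximum over actions links our problem to the estimation of nonsmooth functionals. We use two ideas of Lepski, Nemirovski and Spokoiny~\cite{LNS}, developed further in~\cite{CL,HJM}: estimating a trigonometric approximation of the nonsmooth function, and proving lower bounds with priors whose moments match. For a Lipschitz signal in one dimension, the single-bandwidth estimators of~\cite{LNS,HJM} give the rate $(T\log T)^{-1/3}$. That rate is optimal over the larger Besov classes of~\cite{HJM}, but it is too slow for Theorem~\ref{thm:sharp}. We therefore combine several bandwidths in Lemma~\ref{lem:max}, in the manner of Richardson extrapolation. The products used there resemble the Poisson estimator~\cite{BPRF}. The separation of coarse and fine scales is related to multigrid methods~\cite{CT}, the use of sampled integration points to~\cite{Rust}, and the final selection to Bellman residual minimization~\cite{ASM}.

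\section{Proof of Lemma~\ref{lem:span}}\label{sec:span}

\begin{proof}
Let $s=\spn(V^*)$. Since $V^*$ is continuous, it has a maximizer. Let $\ball$ be a ball of the net that contains one. Points of $\ball$ are within $2h_0$ of each other, so \eqref{eq:smooth} and $r\in[0,1]$ give $V^*\ge\max V^*-1-s/2$ on $\ball$. Also
\[
PV^*(x,a)=Q^*(x,a)-r(x,a)+(1-\gamma)PV^*(x,a)\le V^*(x)+1 .
\]
Hence $V^*(x_t)-t$ is a supermartingale with bounded increments. Start at a minimizer of $V^*$ and stop on reaching $\ball$, which takes expected time at most $L_{h_0}$. Optional stopping gives $\min V^*\ge\max V^*-1-s/2-L_{h_0}$, as claimed.
\end{proof}

\section{Proof of the Main Result: Theorem~\ref{thm:main}}\label{sec:main}

The proof has three steps. We bound the error of the backups in one epoch, show that the epoch halves the error, and count the time steps.

Condition on the history at the start of an epoch, and assume $\nrm{v_0-V^*}\le\eta$. This holds in the first epoch, where $\beta\le\eta<2\beta$. Put $b=h(M_r+\gamma HM_p)$ and $\alpha=\kappa/H$. Then
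\[
b\le\frac{\eps}{4\beta}\le1,\qquad \gamma hM_p\le\frac{\eps}{4\beta H},\qquad \kappa\le\frac1{32},\qquad 2\eta\le K\kappa\le3\eta .
\]
Let $\sigma^2(x,a)$ be the variance of $V^*$ under $p(\cdot|x,a)$.

\subsection{Error of the Backups}

\begin{lem}\label{lem:conc}
With probability at least $1-\delta/(2S)$, for all $z=(c_i,a)$ and all $0\le k\le K$,
\begin{equation}\label{eq:conc}
\big|q_k(z)-Q^*(z)-\gamma P(v_k-V^*)(z)\big|\le\alpha\sigma^2(z)+b+5\kappa .
\end{equation}
\end{lem}

\begin{proof}
Fix $z$, and write $(X,R,Y)$ for the state, reward and next state used for $z$ in a round. The first-visit times are increasing stopping times, and the function evaluated at $Y$ is determined by earlier rounds. So each of the following sums, taken over the relevant rounds, is a martingale sum. With $D=v_0-V^*$ and $D_j=v_{j+1}-v_j$, let
\begin{gather*}
I_1=\frac1{n_0}\sum\big[R+\gamma V^*(Y)-Q^*(X,a)\big],\qquad
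I_2=\frac{\gamma}{n_0}\sum\big[D(Y)-PD(X,a)\big],\\
I_3(k)=\sum_{j<k}\frac{\gamma}{n_1}\sum\big[D_j(Y)-PD_j(X,a)\big].
\end{gather*}
The quantity to be bounded is $I_1+I_2+I_3(k)$ plus the effect of replacing each $X$ by $c_i$. By~\eqref{eq:smooth} and $\eps\le H/64$, this effect is at most
\[
b+\gamma hM_p(\eta+K\kappa)\le b+\frac{\eps\eta}{\beta H}\le b+\kappa .
\]

The summands of $I_1$ are bounded by $2H$. Applying~\eqref{eq:smooth} to $(V^*-PV^*(z))^2$ gives $\sigma^2(X,a)\le\sigma^2(z)+H^2M_ph/2$. So their conditional variances are at most
\[
\tfrac12+2\gamma^2\sigma^2(X,a)\le\tfrac12+2\sigma^2(z)+Hb\le2\sigma^2(z)+2H.
\]
Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, to $\pm\alpha/2$ times each summand. Markov's inequality then shows that, with probability at least $1-2e^{-\iota}$,
\[
|I_1|\le\alpha(\sigma^2(z)+H)+\frac{2\iota}{\alpha n_0}\le\alpha\sigma^2(z)+2\kappa .
\]
The maximal Azuma--Hoeffding inequality gives
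\[
\Pr[|I_2|>\kappa]\le2e^{-n_0\kappa^2/(2\eta^2)}\le2e^{-\iota},\qquad
\Pr\big[\max_k|I_3(k)|>\kappa\big]\le2e^{-n_1/(2K)}\le2e^{-\iota}.
\]
A union bound over $z$ finishes the proof.
\end{proof}

\subsection{One Epoch Halves the Error}

\begin{lem}\label{lem:half}
If \eqref{eq:conc} holds, then $\nrm{v_K-V^*}\le\eta/2$ and $\nrm{q_K-Q^*}\le\eta/2$.
\end{lem}

\begin{proof}
Let $U=V^*-\min V^*\in[0,H]$ and $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$. The Bellman equation gives $U(x)-PU(x,a)\le1+\Delta(x,a)$, and so $U(x)^2-(PU(x,a))^2\le2H(1+\Delta(x,a))$. Also $(1-\gamma)P(U^2)\le H$, because $H\le\beta$. Put $W=\alpha U^2\in[0,\beta\kappa]$. Since $\sigma^2=P(U^2)-(PU)^2$ and $2\kappa\le1$, we obtain
\begin{equation}\label{eq:var}
\alpha\sigma^2(x,a)\le\gamma PW(x,a)-W(x)+3\kappa+\Delta(x,a).
\end{equation}
Define $u_k=\sup_{x\in\mX}\{|v_k(x)-V^*(x)|+W(x)\}$. By \eqref{eq:conc} and~\eqref{eq:var},
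\[
|q_k(c_i,a)-Q^*(c_i,a)|+W(c_i)\le\gamma u_k+b+8\kappa+\Delta(c_i,a).
\]
Let $\bar v_k=\max_aq_k(\cdot,a)$. To bound $\bar v_k-V^*$ from above, use $q_k-V^*=q_k-Q^*-\Delta$. To bound it from below, use an action with $\Delta=0$. In both cases $\Delta$ drops out, and
\[
|\bar v_k(c_i)-V^*(c_i)|+W(c_i)\le\gamma u_k+b+8\kappa .
\]
Moving from $c_i$ to a point whose nearest neighbor is $c_i$ changes $V^*$ by at most $b$, and $W$ by at most $2\alpha Hb\le2\kappa$. Hence $|\bar v_k-V^*|+W\le\gamma u_k+2b+10\kappa$ on all of $\mX$.

Clipping gives $\min\{v_k+\kappa,\bar v_k\}\le v_{k+1}\le\max\{v_k-\kappa,\bar v_k\}$. Therefore
\[
u_{k+1}\le\max\{u_k-\kappa,\ \gamma u_k+2b+10\kappa\}.
\]
The right side is increasing in $u_k$, and it equals $u_k-\kappa$ when $u_k\ge\bar u:=\beta(2b+11\kappa)$. By induction $u_k\le\max\{u_0-k\kappa,\bar u\}$. As $u_0\le2\eta\le K\kappa$, we get $\nrm{v_K-V^*}\le\bar u$.

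Now use \eqref{eq:conc} with $k=K$, the bound $\alpha\sigma^2\le\beta\kappa$, and the Lipschitz property of $Q^*$:
\[
\nrm{q_K-Q^*}\le\gamma\bar u+2b+5\kappa+\beta\kappa\le\bar u+\beta\kappa .
\]
Finally $\bar u+\beta\kappa\le\eps/2+12\eta/64\le\eta/2$, because $\eta\ge2\eps$.
\end{proof}

\subsection{Counting Time Steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:conc} and~\ref{lem:half} to the $S$ epochs in turn. The last has $\eta=2\eps$, so the output is $\eps$-accurate with probability at least $1-\delta/2$. The total number of rounds is
\[
J=\sum_\eta(n_0+Kn_1)=O\big(\beta^2\iota\,(H/\eps^2+S)\big).
\]
Split time into blocks of $2L_h+1$ steps. By Markov's inequality, each block visits all ball-action pairs with conditional probability at least $1/2$. A block that does so contains the end of a round. By the Azuma--Hoeffding inequality, the first $8J$ blocks include at least $J$ such blocks, except with probability $e^{-J}\le\delta/2$.
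\end{proof}

\section{Proof of Corollary~\ref{cor:mix}}\label{sec:cor}

We use two standard facts here and below. Suppose that, in each of a sequence of trials, each of $n$ events has conditional probability at least $q$ given the past.
\begin{itemize}
\item[(F1)] The expected number of trials until all events have occurred is at most $1+(1+\log n)/q$. This follows by summing the tail bound $\min\{1,ne^{-qt}\}$.
\item[(F2)] In $N$ trials, a given event occurs fewer than $Nq/2$ times with probability at most $e^{-Nq/8}$. This is the Chernoff bound.
\end{itemize}

\begin{proof}
Put $m_1=m+1$. By Assumption~\ref{as:mix}, for $t'\ge t+m_1$ and measurable $D\subset\mX$,
\begin{equation}\label{eq:hit}
\Pr[x_{t'}\in D,\ a_{t'}=a\mid\text{history up to }x_{t+1}]\ge\varphi\pi_0\lambda(D).
\end{equation}
For $h\le1$ the regular net has at most $(2/h)^d$ balls, each of volume at least $h^d$. So (F1) gives $L_h\le Ch^{-d}\log(2/h)$. By Lemma~\ref{lem:span}, $\spn(V^*)\le H_0$ for a class constant $H_0\ge1$. Apply Theorem~\ref{thm:main} with $H=\min\{H_0,\beta\}$ and $h=\min\{1,h^*\}\ge c\eps/\beta$.
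\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The proof has three steps.

{\bf Step 1. Candidates.} The first half of the path gives a finite family of functions. One of them is very close to $Q^*$ up to an additive constant.

{\bf Step 2. A maximum of means.} We construct an estimator of a maximum of local means whose bias is much smaller than its noise.

{\bf Step 3. Residuals.} On the second half of the path, we average such estimators to estimate the Bellman residual of every candidate. We then select a candidate.

Throughout, $c$ and $C$ are class constants and $T$ exceeds a large class constant. For smaller $T$ the estimate $0$ suffices, since its error is at most $\beta$. The estimator also returns $0$ if a step below cannot be carried out. ``With high probability'' means with probability $1-O(T^{-2})$. Let $h$ be the power of two in $(\psi_T/2,\psi_T]$, and put
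\[
A=|\mA|,\qquad\ell=\log T,\qquad\eta=h\ell,\qquad\zeta=h/\ell .
\]
Our goal is an error of $C(h+\beta\zeta)$. Let $\mD_s$ be the partition of $\mX$ into dyadic cubes of side $s$.

\subsection{A List of Candidates}

By Appendix~\ref{sec:cor}, $\spn(Q^*)\le H:=H_0+1$. Let $Q^\circ=Q^*-\min Q^*$ and $V^\circ=\max_aQ^\circ(\cdot,a)\in[0,H]$. For $v:\mX\to[0,H]$ put
\[
\theta_v=r+\gamma Pv .
\]
Each $\theta_v(\cdot,a)$ is $C$-Lipschitz by~\eqref{eq:smooth}, and $\theta_{V^\circ}-Q^\circ$ is constant.

\begin{lem}\label{lem:reg}
Let $v:\mX\to[0,H]$ be determined before a block of $T'\in[T/\ell^2,T]$ steps. The block yields an estimate $\hat\theta_v$ with values in $[0,1+H]$ such that, for each fixed $k$ and large $T$,
\[
\Pr\big[\nrm{\hat\theta_v-\theta_v}>C_k(\ell/T')^{1/(d+2)}\big]\le T^{-k}.
\]
\end{lem}

\begin{proof}
Take a dyadic $s$ within a factor two of $(\ell/T')^{1/(d+2)}$, and let $n=\lfloor\varphi\pi_0T's^d/(4m_1)\rfloor$. Then $n\ge c\ell/s^2$, which exceeds a positive power of $T$. On each cell of $\mD_s\times\mA$, average $R_t+\gamma v(x_{t+1})$ over the first $n$ visits. By \eqref{eq:hit} and (F2), these visits occur within the block except with probability $e^{-cn}$. The bias is at most $Cs$. By the Azuma--Hoeffding inequality, the noise is at most $C_k\sqrt{\ell/n}=O(s)$ except with probability $T^{-k-2}$. There are at most $T$ cells.
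\end{proof}

Fix a dyadic class constant $s_0\le1$ with $M_ps_0\le1/2$. Let $\Pi Q(x,a)$ be the value of $Q(\cdot,a)$ at the center of the cube of $\mD_{s_0}$ that contains $x$. The operator $I-\Pi$ removes constants. Together with~\eqref{eq:smooth}, this gives
\begin{equation}\label{eq:twogrid}
Q^\circ=(I-\Pi)\theta_{V^\circ}+\Pi Q^\circ,\qquad
\nrm{(I-\Pi)(\theta_v-\theta_{v'})}\le\tfrac12\nrm{v-v'}.
\end{equation}
Thus, once the boundedly many values of $\Pi Q^\circ$ are known, $Q^\circ$ can be found by an iteration with contraction factor $1/2$. We try all values on a grid.

Let $\mathcal G$ be the set of functions that are constant on the cells of $\mD_{s_0}\times\mA$ and take values in $h\mathbb Z\cap[0,H]$. Then $|\mathcal G|\le T^C$. Split the first quarter of the path into $\lceil\log_2T\rceil$ blocks of equal length. For each $g\in\mathcal G$, start from $v_0=0$ and use the blocks in order to compute
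\[
v_{i+1}=\clip_{[0,H]}\max_a\big[(I-\Pi)\hat\theta_{v_i}+g\big](\cdot,a).
\]
Let $\mathcal V$ be the set of final iterates. Fix a $g$ within $h$ of $\Pi Q^\circ$. For this $g$, Lemma~\ref{lem:reg} and~\eqref{eq:twogrid} give, with high probability,
\[
\nrm{v_{i+1}-V^\circ}\le\tfrac12\nrm{v_i-V^\circ}+Ch\ell^{1/3}\quad\text{for all }i.
\]
So some $v^\circ\in\mathcal V$ satisfies $\nrm{v^\circ-V^\circ}\le H/T+Ch\ell^{1/3}\le\eta$.

From now on, $\hat\theta_v$ denotes the estimate computed from the second quarter of the path. By Lemma~\ref{lem:reg} and a union bound, with high probability
\begin{equation}\label{eq:pilot}
\nrm{\hat\theta_v-\theta_v}\le Ch\quad\text{for all }v\in\mathcal V.
\end{equation}
Remove from $\mathcal V$ every $v$ with $\spn(\max_a\hat\theta_v-v)>5\eta$. The function $v^\circ$ remains, because $\spn(\max_a\theta_{v^\circ}-v^\circ)\le4\eta$. Every remaining $v$ has $\spn(\max_a\theta_v-v)\le6\eta$.

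Let $s_1$ be the power of two in $(\ell^{-2}/2,\ell^{-2}]$, so that $\eta s_1\le\zeta$. Let $\mathcal U$ be the set of functions that are constant on the cells of $\mD_{s_1}\times\mA$ and take values in $\zeta\mathbb Z\cap[-\eta,\eta]$. The \emph{candidates} are
\[
Q_{v,u}=\theta_v+u,\qquad(v,u)\in\mathcal V\times\mathcal U .
\]
There are at most $\exp(\ell^C)$ of them. The learner knows the indices $(v,u)$, but not the functions $Q_{v,u}$. With $f_{v,u}=\max_aQ_{v,u}-v$, the Bellman residual of a candidate is
\begin{equation}\label{eq:res}
E_{v,u}:=FQ_{v,u}-Q_{v,u}=\gamma Pf_{v,u}-u,\qquad\text{where }\spn(f_{v,u})\le8\eta .
\end{equation}

The function $\gamma P(V^\circ-v^\circ)$ is bounded by $\eta$ and is $M_p\eta$-Lipschitz. So it is within $C\zeta$ of some $u^\circ\in\mathcal U$, and $Q_{v^\circ,u^\circ}$ is within $C\zeta$ of $\theta_{V^\circ}$. The latter differs from $Q^*$ by a constant, so its residual is constant. Hence
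\begin{equation}\label{eq:good}
\spn(E_{v^\circ,u^\circ})\le C\zeta .
\end{equation}

\subsection{Estimating a Maximum of Means}

In the next lemma, the samples of level $j$ should be thought of as coming from a cube of side $2^{-j}h$.

\begin{lem}\label{lem:max}
For $B\ge1$ there are $c_0,C>0$, depending only on $B,d,A$, with the following property. Let $0<h<1$ and $K=2^J$, and let $n_j=2^{-jd}n_0$, $0\le j\le J$, be integers. Assume
\[
2\le K\le\min\{n_0h^2,\ c_0\log(1/h)\}.
\]
Let $Z_{b,j,l}$, for $b\in\mA$, $0\le j\le J$ and $1\le l\le n_j$, be independent. Suppose that for some unknown $t\in[-Bh,Bh]^{\mA}$,
\[
|Z_{b,j,l}|\le B,\qquad|\E Z_{b,j,l}-t_b|\le B2^{-j}h .
\]
Then for each $s\in\mathbb R^{\mA}$ there is a statistic $\Lambda$, not depending on $t$ or on the laws of the $Z_{b,j,l}$, with
\[
|\Lambda-\max_bs_b|\le h^{11/12},\qquad\big|\E\Lambda-\max_b(s_b+t_b)\big|\le Ch/K .
\]
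\end{lem}

\begin{proof}
Constants $C$ in this proof depend only on $B,d,A$, and not on $c_0$. Let $y_{b,j}=n_j^{-1}\sum_l\E Z_{b,j,l}$. We first fix $b$, drop it from the notation, and estimate $e^{\ii\omega y_J}$ for real $\omega$ with $|\omega|\le K/h$.

\emph{Extrapolation.} Put $\chi_j(z)=(1-z)z^j$ for $j<J$ and $\chi_J(z)=z^J$. Let
\[
y(z)=\sum_{j=0}^J\chi_j(z)y_j=y_0+\sum_{j=1}^Jz^j(y_j-y_{j-1}),\qquad G(z)=e^{\ii\omega y(z)} .
\]
Then $y(1)=y_J$. We have $|y_0|\le2Bh$ and $|y_j-y_{j-1}|\le3B2^{-j}h$. So on the complex disc $|z|\le3/2$ we have $|y(z)|\le11Bh$ and $|G(z)|\le e^{11BK}$.

Let $r_0=2^{-d-1}\le1/4$, and take nodes $z_k=r_0k/N$ for $0\le k\le N$. The Lagrange weights for evaluation at $1$ are $a_k=\prod_{k'\ne k}(1-z_{k'})/(z_k-z_{k'})$. They satisfy
\[
\sum_k|a_k|\le\sum_k\frac{(N/r_0)^N}{k!\,(N-k)!}\le(2e/r_0)^N .
\]
Hermite's formula for the interpolation error~\cite[Theorem~11.1]{Tref} gives
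\[
\Big|G(1)-\sum_ka_kG(z_k)\Big|=\Big|\frac1{2\pi\ii}\oint_{|z|=3/2}\frac{G(z)}{z-1}\prod_{k=0}^N\frac{1-z_k}{z-z_k}\,dz\Big|\le3e^{11BK}(4/5)^{N+1}.
\]
Choose $N\le CK$ so that this is at most $\xi:=(2K+1)^{-A-1}$. Then $\sum_k|a_k|\le e^{CK}$.

\emph{Estimation at the nodes.} For real $z\in[0,r_0]$ let
\[
\hat G(z)=\prod_{j=0}^J\prod_{l=1}^{n_j}\Big(1+\frac{\ii\omega\chi_j(z)Z_{j,l}}{n_j}\Big).
\]
Since $0\le\chi_j(z)\le r_0^j$ and $r_0^22^d\le1/2$,
\[
\omega^2\sum_j\frac{\chi_j(z)^2}{n_j}\le\frac{2K^2}{n_0h^2}\le2K .
\]
For real $x$ we have $|1+\ii x|\le e^{x^2/2}$, so $|\hat G(z)|\le e^{B^2K}$. By independence, $\E\hat G(z)=\prod_{j,l}(1+\ii x_{j,l})$ for real numbers with $\sum x_{j,l}=\omega y(z)$ and $\sum x_{j,l}^2\le8B^2Kh^2$. Replace the factors one at a time by $e^{\ii x_{j,l}}$, using $|1+\ii x-e^{\ii x}|\le x^2/2$. This gives $|\E\hat G(z)-G(z)|\le h^2e^{CK}$.

Restore the index $b$ and set $\hat e_b(\omega)=\sum_ka_k\hat G(z_k)$. If $c_0$ is small enough, then
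\begin{equation}\label{eq:exp}
|\hat e_b(\omega)|\le e^{CK},\qquad\big|\E\hat e_b(\omega)-e^{\ii\omega y_{b,J}}\big|\le\xi+h^2e^{CK}\le2\xi .
\end{equation}

\emph{The maximum.} On $[-2Bh,2Bh]^{\mA}$, the function $\phi(y)=\max_b(s_b+y_b)-\max_bs_b$ is bounded by $2Bh$ and is $1$-Lipschitz in the sup norm. Extend it by reflection to have period $8Bh$ in each coordinate. The Jackson kernel is a nonnegative trigonometric polynomial of degree at most $K$ on $[-\pi,\pi]$, with integral one and first absolute moment $O(1/K)$~\cite[Chapter~7]{DL}. Convolving $\phi$ with the rescaled kernel in each coordinate gives
\[
\phi_K(y)=\sum_{k\in\{-K,\dots,K\}^{\mA}}\hat\phi_k\prod_be^{\ii\pi k_by_b/(4Bh)},\qquad|\hat\phi_k|\le2Bh,\qquad\nrm{\phi_K-\phi}\le Ch/K .
\]
All frequencies are at most $K/h$ in absolute value. Define
\[
\Lambda=\max_bs_b+\operatorname{Re}\sum_k\hat\phi_k\prod_b\hat e_b\Big(\frac{\pi k_b}{4Bh}\Big).
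\]
By~\eqref{eq:exp}, $|\Lambda-\max_bs_b|\le he^{CK}$, which is at most $h^{11/12}$ for small $c_0$. The factors for different $b$ are independent. So $\E\Lambda-\max_bs_b$ differs from $\phi_K((y_{b,J})_b)$ by at most
\[
2Bh(2K+1)^A\big((1+2\xi)^A-1\big)\le Ch/K.
\]
The claim follows from $\nrm{\phi_K-\phi}\le Ch/K$ and $|y_{b,J}-t_b|\le Bh/K$.
\end{proof}

\subsection{Estimating Residuals from One Path}

\begin{lem}\label{lem:res}
Condition on a first half of the path for which \eqref{eq:pilot} holds. The second half yields functions $\hat E_{v,u}$ such that, with high probability, $\nrm{\hat E_{v,u}-E_{v,u}}\le C\zeta$ for all candidates.
\end{lem}

\begin{proof}
By Doeblin's theorem, the state chain has a stationary law $\mu\ge\varphi\lambda$, and its law after $km$ steps is within $(1-\varphi)^k$ of $\mu$ in total variation. Let $w=m_1\lceil4\ell/\varphi\rceil$. Then
\begin{equation}\label{eq:mix}
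\text{given the history up to $x_{t+1}$, the law of $x_{t+w}$ is within $T^{-4}$ of $\mu$.}
\end{equation}
For the analysis we let the path continue after time $T$.

\emph{(a) Anchors.} Let $t_0=\lceil T/2\rceil$ and $M=\lceil h^{-1/3}\rceil$. For $1\le i\le M$, let $(X_i,\alpha_i,Y_i)$ be the state, action and next state at time $t_0+iw$. We call these transitions anchors. By~\eqref{eq:mix}, their joint law is within $T^{-3}$ of that of independent stationary transitions, for which $X_i\sim\mu$ and $Y_i\sim\mu$.

Set $k_0=50(d+2)$ and $c_1=\varphi\pi_0/(20k_0m_1)$. Let $K=2^J$ be the largest power of two not exceeding $c_2\ell$, where $c_2$ is a small class constant fixed in part (d). Call a cube $D\in\bigcup_{0\le j\le J}\mD_{2^{-j}h}$ \emph{light} if $\mu(D)<h^{d-1/2}$, and \emph{heavy} otherwise. There are at most $T$ such cubes. Let $\mathcal I(x,a)$ be the set of $i$ for which $(X_i,\alpha_i)$ lies in the same cell of $\mD_{s_1}\times\mA$ as $(x,a)$. With high probability:
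\begin{enumerate}
\item[(i)] $|\mathcal I(x,a)|\ge h^{-1/3}\ell^{-C}$ for all $(x,a)$;
\item[(ii)] every light cube contains fewer than $k_0$ of the points $Y_i$;
\item[(iii)] for all candidates and all $(x,a)$, the average of $f_{v,u}(Y_i)$ over $i\in\mathcal I(x,a)$ is within $C\zeta$ of $Pf_{v,u}(x,a)$.
\end{enumerate}
It suffices to check this for independent anchors. Item (i) follows from (F2). A given light cube violates (ii) with probability at most $(Mh^{d-1/2})^{k_0}\le(2h^{1/6})^{k_0}\le T^{-4}$. For (iii), condition on all $(X_i,\alpha_i)$. By \eqref{eq:smooth} and~\eqref{eq:res}, the terms of the average have range at most $8\eta$ and means within $C\eta s_1\le C\zeta$ of $Pf_{v,u}(x,a)$. By Hoeffding's inequality, a further deviation of $\zeta$ has probability at most $2\exp(-h^{-1/3}\ell^{-C})$. This allows a union bound over the $\exp(\ell^C)$ candidates and cells. From now on we condition on anchors that satisfy (i)--(iii).

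\emph{(b) Samples near the anchors.} Let $n_J=\lfloor c_1T(h/K)^d\rfloor$ and $n_j=2^{(J-j)d}n_J$. Let $D_{i,j}$ be the cube of $\mD_{2^{-j}h}$ that contains $Y_i$. The \emph{request} $(i,b,j)$ asks for $n_j$ transitions that start in $D_{i,j}$ with action $b$. The total number of transitions requested is
\[
S\le2MAn_0\le CTh^{d-1/3},\qquad\text{so}\qquad(M+S+1)w=o(T).
\]
We inspect the path at certain times, beginning at $t_0+(M+1)w$. Suppose that time $t$ is inspected. If $(x_t,a_t)$ matches no unfilled request, we next inspect $t+m_1$. Otherwise we assign the transition to the matching unfilled request with the largest $j$, breaking ties by the smallest $i$, and we next inspect $t+w$.

\emph{(c) With high probability all requests are filled before time $T$.} Fix a request $(i,b,j)$ and write $D=D_{i,j}$.

Suppose that $D$ is light. The first $\lfloor T/(4m_1)\rfloor$ inspections occur before time $T$. By \eqref{eq:hit} and (F2), at least $\varphi\pi_0T\lambda(D)/(10m_1)\ge2k_0n_j$ of them fall in $D\times\{b\}$, except with probability $\exp(-T^c)$. If the request stayed unfilled, each of these would be assigned to some $(i',b,j')$ with $j'\ge j$. Dyadic cubes are nested, so then $Y_{i'}\in D$. By (ii), such requests ask for fewer than $k_0\sum_{j'\ge j}n_{j'}\le2k_0n_j$ transitions in total. This is a contradiction.

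Suppose that $D$ is heavy. There are at least $T/(3w)$ times $t_0+kw<T$ with $k>M$. By \eqref{eq:mix} and (F2), at least $cTh^{d-1/2}/w>2S$ of them fall in $D\times\{b\}$, except with probability $\exp(-T^c)$. Since $m_1$ divides $w$, such a time is inspected unless it lies strictly inside the wait after an assignment. There are at most $S$ waits, and each contains at most one such time. So more than $S$ inspections fall in $D\times\{b\}$. If the request stayed unfilled, all of them would be assigned, which is impossible.

A union bound over the requests proves (c).

\emph{(d) Independence.} List the $S$ assigned transitions in order, each labeled by its request. Consider an ideal experiment in which the state is redrawn from $\mu$ at the first inspection and at the end of every wait. By~\eqref{eq:mix}, the laws of the labeled lists in the real and ideal experiments are within $ST^{-4}\le T^{-3}$ of each other. So we may work in the ideal experiment.

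There, the conditional law of each labeled transition depends on the earlier ones only through their labels, which determine the unfilled requests. Consequently, given \emph{all} labels, the transitions are independent. A label is decided before the reward and next state of its transition are drawn. So, given the labels and its starting state and action, each transition still follows the law of the MDP.

Condition on the labels, and fix a candidate and an anchor $i$. If the $l$-th transition of request $(i,b,j)$ has reward $R$ and next state $X'$, put
\[
Z_{b,j,l}=R+\gamma v(X')-\hat\theta_v(Y_i,b).
\]
Also put
\[
t_b=(\theta_v-\hat\theta_v)(Y_i,b),\qquad s_b=\hat\theta_v(Y_i,b)+u(Y_i,b)-v(Y_i),
\]
so that $\max_b(s_b+t_b)=f_{v,u}(Y_i)$. By~\eqref{eq:pilot} and the Lipschitz property of $\theta_v$, the conditions of Lemma~\ref{lem:max} on $Z$ and $t$ hold with a class constant $B$. Moreover $n_0h^2\ge c_12^{-d-3}\ell$ and $\log(1/h)\ge\ell/(2d+4)$. So the condition on $K$ holds once $c_2$ is small enough. The lemma gives statistics $\Lambda_i$ that are independent across $i$. Each lies in a fixed interval of length $2h^{11/12}$ and satisfies $|\E\Lambda_i-f_{v,u}(Y_i)|\le C\zeta$.

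\emph{(e) Averaging.} Define
\[
\hat E_{v,u}(x,a)=\frac{\gamma}{|\mathcal I(x,a)|}\sum_{i\in\mathcal I(x,a)}\Lambda_i-u(x,a).
\]
By (i) and Hoeffding's inequality, the average of $\Lambda_i-\E\Lambda_i$ exceeds $\zeta$ in absolute value with probability at most
\[
2\exp\Big(-\frac{|\mathcal I(x,a)|\,\zeta^2}{2h^{11/6}}\Big)\le2\exp\big(-h^{-1/6}\ell^{-C}\big).
\]
Take a union bound over candidates and cells, and combine with (iii) and~\eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $(v,u)$ to minimize $\spn(\hat E_{v,u})$, let $\hat g=\min\hat E_{v,u}$, and return
\[
\hat Q_T=\hat\theta_v+u+\beta\hat g .
\]
All the events above hold together with probability at least $1-1/T$. On them, \eqref{eq:good} and Lemma~\ref{lem:res} give $\spn(\hat E_{v,u})\le C\zeta$, and hence $\nrm{E_{v,u}-\hat g}\le C\zeta$. The function $Q=Q_{v,u}+\beta\hat g$ satisfies $FQ-Q=E_{v,u}-\hat g$. Since $F$ is a $\gamma$-contraction, $\nrm{Q-Q^*}\le C\beta\zeta$. Finally, $\nrm{\hat Q_T-Q}\le Ch$ by~\eqref{eq:pilot}.
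\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We embed two regression problems in one family of MDPs. The first is sup-norm estimation, as in~\cite{SX,Stone}. The second is estimation of a nonsmooth integral, as in~\cite{LNS,CL}.

\medskip
\noindent{\bf Step 1. The MDPs.}
All states, including the first, are independent and uniform on $[0,1]^d$. Action $1$ pays a Bernoulli reward with mean $\frac12+f(x)$, and every other action pays exactly $\frac12$. Then $\int V^*d\lambda=\beta(\frac12+\int f_+\,d\lambda)$, where $f_+=\max\{f,0\}$. Hence
\begin{equation}\label{eq:embed}
Q^*(x,1)-Q^*(x,2)=f(x),\qquad Q^*(x,2)=\frac\beta2+\gamma\beta\int f_+\,d\lambda .
\end{equation}
At every step we reveal the reward $R_t$ that action $1$ would have paid. Any sampling policy can be simulated from these data. So it suffices to consider $T$ independent pairs $(x_t,R_t)$.

Let $\ell=\log T$, let $h$ be the power of two in $(\psi_T/2,\psi_T]$, and let $N=h^{-d}$. Then $(T/\ell)^{1/3}\le N\le T$. Let $o_1,\dots,o_N$ be the centers of the cubes of $\mD_h$, and put
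\[
\phi_j(x)=(1-2\nrm{x-o_j}/h)_+,\qquad\alpha=\tfrac14\min\{1,M_r\}h,\qquad f_\xi=\alpha\sum_j\xi_j\phi_j
\]
for $\xi\in[-1,1]^N$. Each $f_\xi$ is $M_r$-Lipschitz and bounded by $1/4$. Also $4\alpha^2T/N\le\ell/4$.

\medskip
\noindent{\bf Step 2. The term $\psi_T$.}
Compare $f=0$ with the uniform mixture over $f=\alpha\phi_j$. The $\phi_j$ have disjoint supports up to null sets, so the $\chi^2$-divergence of the mixture from the null is
\[
\frac1N\Big[\Big(1+4\alpha^2\int\phi_1^2\,d\lambda\Big)^T-1\Big]\le\frac{T^{1/4}}N=o(1).
\]
By~\eqref{eq:embed}, an estimate of $Q^*$ with error below $\alpha/4$ tells the two cases apart. So for one of these MDPs the error is at least $\alpha/4$ with probability $\frac12-o(1)$.

\medskip
\noindent{\bf Step 3. The term $\beta\psi_T/\log T$.}
We use the following consequence of~\cite[Lemma~1]{CL} and Bernstein's theorem on polynomial approximation of $|x|$. For every even $K\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $K$, and
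\[
\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0\ge c_*/K,
\]
where $c_*>0$ is universal. Take an even $K\in[6\ell,6\ell+2]$. Under prior $i\in\{0,1\}$, draw the $\xi_j$ independently from $\nu_i$.

We have $\int(f_\xi)_+d\lambda=\frac{\alpha}{(d+1)N}\sum_j(\xi_j)_+$. By symmetry, its means under the two priors differ by at least $\Delta:=c_*\alpha/(2(d+1)K)$. By Chebyshev's inequality, under each prior it lies within $\Delta/4$ of its mean with probability $1-O(K^2/N)=1-o(1)$.

Next we compare the two laws of the data. Condition on the states, whose law is the same under both priors. The rewards in different cubes are then independent. Suppose that cube $j$ contains $n_j$ states, and write $\epsilon_t=2R_t-1$. With respect to fair signs, the signs in this cube have density
\[
\int\prod_t\big(1+2\alpha\xi\phi_j(x_t)\epsilon_t\big)\,\nu_i(d\xi).
\]
Expand this in the orthonormal monomials $\prod_{t\in I}\epsilon_t$. The coefficients with $|I|\le K$ are the same for $i=0$ and $i=1$. The others differ by at most $2(2\alpha)^{|I|}$. So the squared total variation distance in the cube is at most $\sum_{k>K}\binom{n_j}{k}(4\alpha^2)^k$. Since $\E\binom{n_j}k\le(T/N)^k/k!$, the expectation of this sum is at most
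\[
\sum_{k>K}\frac{(\ell/4)^k}{k!}\le e^{-K+e\ell/4}\le T^{-4}.
\]
By Jensen's inequality and a sum over cubes, the two laws of the data are within $NT^{-2}\le1/T$ in total variation.

By~\eqref{eq:embed}, an estimate of $Q^*$ with error below $\gamma\beta\Delta/4$ identifies the prior, outside an event of probability $o(1)$. So for some $\xi$ the error is at least $\gamma\beta\Delta/4\ge c\gamma\beta\psi_T/\ell$ with probability $\frac12-o(1)$.

None of the $o(1)$ terms depends on $\gamma$. If $\gamma\ge1/2$, the larger of the bounds from Steps 2 and 3 proves the theorem. If $\gamma<1/2$, then $\beta<2$ and Step 2 suffices. \qed

\section{Proof of Theorem~\ref{thm:lowercover}}\label{sec:lowercover}

Constants in this section depend only on $d$.

\medskip
\noindent{\bf Step 1. The MDPs.}
Put $q=2/H\le1/2$ and $\Delta=256\eps/(\beta H)\le q/2$. Since $\gamma\ge3/4$, we have $h\le\Delta\le Ch$. Let $B_0\subset B_1$ be the cubes of sides $h/2$ and $\Delta$ at the corner $\mathbf 1=(1,\dots,1)$. Both actions pay the deterministic reward $g(x)=\clip_{[0,1]}(3x^{(1)}-1)$, where $x^{(1)}$ is the first coordinate. Let $\nu_+$ be uniform on $B_0$, and let $\nu_-$ be uniform on $\{x^{(1)}\le1/3\}$. The two kernels are
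\begin{align*}
P_0(\cdot|x,a)&=q\lambda+(1-q)\big[g(x)\nu_++(1-g(x))\nu_-\big],\\
P_1(\cdot|x,a)&=P_0(\cdot|x,a)+\mathbb I\{a=2\}\,\phi(x)(\nu_+-\lambda),\qquad\phi(x)=(\Delta-\nrm{x-\mathbf 1})_+ .
\end{align*}
Assumption~\ref{as:reg} holds with $M_r=3$ and $M_p=8$. Both kernels dominate $\lambda/H$. So $\spn(V^*)\le1+(1-1/H)\spn(V^*)$, that is, $\spn(V^*)\le H$.

\medskip
\noindent{\bf Step 2. Separation.}
Since $P_0g=q/2+(1-q)g$, the value function $V_0^*$ equals a constant plus $\sigma g$, where $\sigma=1/(1-\gamma+\gamma q)\ge H/3$. In the second MDP, start at $\mathbf 1$ and always play action $2$. As $P_1g\ge P_0g$, induction gives $\E g(x_t)\ge1/2$. Hence $\Pr[x_t\in B_0]\ge1/4$ for all $t$. On $B_0$ we have $\phi\ge\Delta/2$. Also $(P_1-P_0)V_0^*(x,2)=\phi(x)\sigma/2$. Summing these one-step differences along the path gives
\[
Q_1^*(\mathbf 1,2)-Q_0^*(\mathbf 1,2)\ge\sum_{t\ge0}\gamma^{t+1}\,\E\phi(x_t)\,\frac\sigma2\ge\frac{\gamma\beta\Delta H}{48}\ge4\eps .
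\]

\medskip
\noindent{\bf Step 3. The sampling policy.}
Play action $2$ with probability $0$ on $B_0$, with probability $s\le1/2$ on $B_1\setminus B_0$, and with probability $1/2$ elsewhere. Each ball of the net has volume at least $h^d$, and at least half of that volume lies outside $B_0$. At most $C$ balls meet $B_1$. At each step after the first, the pairs formed by these balls and action $2$ are each visited with conditional probability at least $sh^d/(2H)$. Every other pair is visited with conditional probability at least $h^d/(2H)$. By (F1), the expected covering time in both MDPs is at most
\[
C'Hh^{-d}\big(\log(1/h)+1/s\big).
\]
Take $s=2C'Hh^{-d}/L$. If $L\ge4C'Hh^{-d}\log(1/h)$, then $s\le1/2$ and Assumption~\ref{as:cover} holds with $L_h=L$.

\medskip
\noindent{\bf Step 4. Information.}
Start the path at the origin. The two transition laws differ only at steps with $x_t\in B_1\setminus B_0$ and $a_t=2$. Under $P_0$, a step is of this kind with probability at most $q\Delta^ds\le C/L$. At such a step both laws are mixtures of $\lambda$ and $\nu_+$, with weights $q$ and $q-\phi(x_t)$ on $\lambda$. By data processing and the $\chi^2$ bound for Bernoulli laws, their Kullback--Leibler divergence is at most $\Delta^2/(\frac q2\cdot\frac12)=2H\Delta^2$. By the chain rule, the divergence between the laws of the two paths is at most
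\[
\frac{CTH\Delta^2}{L}\le\frac{C''T\eps^2}{L\beta^2H}.
\]
By Step 2, an estimator that is $\eps$-accurate with probability $3/4$ in both MDPs forces the total variation distance to be at least $1/2$. Pinsker's inequality then gives $T\ge cL\beta^2H/\eps^2$. \qed

\end{document}
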